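\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}\def\XX{\mathbb X}\def\YY{\mathbb Y}\def\TT{\mathbb T}
\def\Sp{\mathbb S}\def\BB{\mathbb B}\def\GG{\mathbb G}\def\HH{\mathbb H}
\def\EE{\mathbb E}\def\U{\mathcal U}\def\D{\mathcal D}
\def\ls{\lesssim}\def\gs{\gtrsim}
\def\Lip{\mathsf{Lip}}\def\disc{\mathsf{disc}}

\title{Sharp rates of approximation by non-symmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaskar proved a general theorem on the approximation of Sobolev functions on a $q$-dimensional data space by $M$-term networks built from non-symmetric kernels. Its rate is never better than $(\log M/M)^{1/2}$. Under the same hypotheses on the kernel we obtain rates up to $M^{-1/2-\alpha/q}$, where $\alpha$ is the H\"older exponent of the kernel in the input variable. For the approximation of function values in $L^p$, $p\ge2$, the new exponents are best possible. For ReLU$^r$ networks on the sphere, with any real $r>0$, we find the exact order of uniform approximation on the Sobolev classes of smoothness $\gamma>q/u$ in $L^u$, $1\le u\le\infty$, apart from one critical value of $\gamma$. The upper bounds carry over to the Euclidean ball. There, for integer $r$ and $p\ge2$, we also remove the logarithm from the known lower bound.
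\end{abstract}

\section{Introduction}
Section~\ref{sec:gen} describes the problem and the earlier work, Section~\ref{sec:tech} illustrates the results and the method, and Section~\ref{sec:out} gives the plan of the paper.

\subsection{General introduction}\label{sec:gen}
A kernel based network is a sum $\sum_{i=1}^Mw_iG(x,y_i)$. With random features, or in transfer between domains, the input $x$ and the parameters $y_i$ lie in different spaces, and the parameter space may have no geometry at all. Mhaskar \cite{Mh} treated this situation by a ``recipe theorem'' for Sobolev functions and their derivatives. His proof samples the parameters independently, so the exponent of $1/M$ is at most $1/2$. Faster rates are known when the set of functions $G(\circ,y)$ has small covering numbers, for instance when $G$ is smooth in a finite dimensional parameter \cite{Mak,Mh2,SX}. The recipe theorem makes no assumption on the dependence on $y$ beyond measurability.

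The principal example in \cite{Mh} is the ReLU$^r$ activation function, about which much more is now known for integer $r$. Let the target have smoothness $\gamma$ in $L^u$, let the error be measured in $L^p$, and put $s=r+(q+1)/2$. Siegel \cite{Si} proved the uniform rate $M^{-s/q}$ on the variation space. The rate $M^{-\gamma/q}$ is due to Petrushev \cite{Pe} for $u=p=2$, $\gamma\le s$, and to Yang and Zhou \cite{YZ} for $u=\infty$, $\gamma<s$. Mao, Siegel and Xu \cite{MSX} proved it for $u\ge\max(p,2)$, $\gamma\le s$, and for $u\ge2$ and all $p$ when $\gamma=s$. They list as open the cases $p>u$ with $\gamma<s$, $u<2$, and $\gamma>s$, as well as the gap to the lower bound $(M\log M)^{-\gamma/q}$.

More recently, Li, Liu and Shi \cite{LLS} gave upper bounds for $u=p<2$, without matching lower bounds. Wang \cite{Wa} found the sharp power of $M$ in $L^2$-based norms on the Besov line $\gamma=r+q/u$, $u<1$, for networks whose coefficients are bounded in $\ell^1$. Saturation at the order $M^{-s/q}$ was proved for prescribed, well separated parameters in \cite{MX,LMX}.

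The present paper adds the following.
\begin{itemize}
\item We improve the recipe theorem with no new hypothesis on the kernel (Theorem~\ref{th:main}), and construct kernels for which the new exponents are optimal (Theorem~\ref{th:sharp}).
\item For ReLU$^r$ networks on the sphere we obtain matching upper and lower bounds (Theorem~\ref{th:relu}). They cover non-integer $r$ and ranges with $p>u$, $u<2$ and $\gamma>s$. The lower bounds place no restriction on coefficients or parameters.
\item On the ball we obtain the same upper bounds, and we close the logarithmic gap of \cite{MSX,Si} for $p\ge2$ (Theorem~\ref{th:ball}).
\end{itemize}

\subsection{Technical introduction}\label{sec:tech}
Consider periodic networks $\sum_iw_iG(k_i\cdot x-y_i)$ on the torus $\TT^q$, where $G$ is Lipschitz and $\hat G(1)\ne0$. For smoothness $\gamma$, \cite[Theorem~3.5]{Mh} gives the error $(\log M/M)^{\gamma/q}$ if $\gamma<q/2$, and $(\log M/M)^{1/2}$ if $\gamma>q/2$. Theorem~\ref{th:main} gives $M^{-\gamma/q}$ for all $\gamma<q/2+1$.

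Next consider a single kernel, $\alpha$-H\"older in $x$, whose singular values at frequency $\lambda$ are at least of order $\lambda^{-\beta}$. Away from the critical values of $\gamma$, the bound of \cite[Theorem~3.3]{Mh} and ours are, respectively,
\[
\Big(\frac{\log M}{M}\Big)^{\min\left(\frac12,\frac{\gamma}{q+2\beta}\right)}
\qquad\text{and}\qquad
M^{-\left(\frac12+\frac\alpha q\right)\min\left(1,\frac\gamma\beta\right)}.
\]

To explain the gain, regard $G(x,\circ)$ as a family of test functions indexed by $x$. A constant fraction of the terms of a $k$-term network can be removed without changing its values on a net of $ck$ inputs. Only the increments between nearby inputs then contribute to the error, and these have size $k^{-\alpha/q}$. This combination of partial colouring and chaining is due to Matou\v sek \cite{Ma1,Ma2}. Its use for unequal weights follows Siegel \cite{Si}, and a related use for kernel density estimators is in \cite{BR}.

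For ReLU$^r$ networks with $p>u$, the frequencies above $M^{1/q}$ can no longer be discarded. We cut each dyadic block at suitable heights and approximate the pieces by different methods, using finite differences of neurons. Such decompositions are familiar from the theory of widths and of $m$-term trigonometric approximation \cite{Ka,DT}. For the lower bounds we construct polynomials which are nearly orthogonal to \emph{every} $M$-term network. The sum of squares used for this purpose is close to the Schur product technique for quadrature errors \cite{Vy}. Lower bounds by spherical harmonics go back, for zonotopes, to \cite{BLM}.

\subsection{Outline of the paper}\label{sec:out}
Section~\ref{sec:ds} recalls the setting of \cite{Mh}. The general theorems are stated in Section~\ref{sec:main}, and those on ReLU$^r$ networks in Section~\ref{sec:relu}. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

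\section{Data spaces}\label{sec:ds}
We recall in turn the spaces, the target classes and the kernels. The definitions are those of \cite{Mh}.

\subsection{Basic concepts}
We write $X\ls Y$ if $X\le cY$, where $c$ may depend on the space, the kernel, the operators and the fixed exponents, but not on the target, the frequency level or the number of terms. We write $X\sim Y$ if $X\ls Y\ls X$.

A \emph{data space} with exponent $q$ consists of a compact metric space $(\XX,\rho)$, a probability measure $\mu^*$, numbers $0=\lambda_0\le\lambda_1\le\cdots\to\infty$, and continuous orthonormal functions $\phi_\ell$ whose span is dense in $C(\XX)$. Balls of radius $t$ are required to have measure $\ls t^q$, and
\[
\Big|\sum_\ell e^{-\lambda_\ell^2t}\phi_\ell(x)\phi_\ell(x')\Big|\ls t^{-q/2}e^{-c\rho(x,x')^2/t},\qquad 0<t\le1 .
\]
The torus and the sphere are examples. From \cite[Sections~2 and~5]{Mh} we take the facts that $\XX$ has an $\epsilon$-net of $\ls\epsilon^{-q}$ points for $0<\epsilon\le1$, and that $\#\{\ell:\lambda_\ell<N\}\ls N^q$ for $N\ge1$.

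\subsection{Smoothness classes}
Fix a smooth $H:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
\[
\sigma_Nf=\sum_\ell H(\lambda_\ell/N)\hat f(\ell)\phi_\ell,\qquad \tau_0=\sigma_1,\qquad\tau_j=\sigma_{2^j}-\sigma_{2^{j-1}}\quad(j\ge1).
\]
The range of $\tau_j$ lies in $\mathbf V_j=\mathsf{span}\{\phi_\ell:\ell\in\mathbf S_j\}$, where $\mathbf S_0=\{\ell:\lambda_\ell<1\}$ and $\mathbf S_j=\{\ell:2^{j-2}\le\lambda_\ell<2^j\}$.

The Sobolev class $W_{p;\gamma}$ consists of the functions whose $L^p$ distance from $\mathsf{span}\{\phi_\ell:\lambda_\ell<N\}$ is $O(N^{-\gamma})$. By \cite[Theorems~2.1 and~2.2]{Mh}, the $\sigma_N$ are uniformly bounded on $L^p$, $1\le p\le\infty$, and for $f\in W_{p;\gamma}$,
\[
f=\sum_j\tau_jf,\qquad \|f\|_{W_{p;\gamma}}\sim\sup_j2^{j\gamma}\|\tau_jf\|_p .
\]
For $0<\alpha\le1$, the norm $\|f\|_{\Lip(\alpha)}$ is the sum of $\|f\|_\infty$ and the $\alpha$-H\"older constant of $f$.

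A closed operator $\U$ in $L^p$ (in $C(\XX)$ if $p=\infty$) is \emph{derivative-like with exponent $a$} if $\|\U P\|_p\ls2^{ja}\|P\|_p$ for $P\in\mathbf V_j$. If $\gamma>a$, summation gives
\begin{equation}\label{eq:tail}
\|\U(f-\sigma_{2^n}f)\|_p\ls2^{-n(\gamma-a)}\|f\|_{W_{p;\gamma}}.
\end{equation}

\subsection{Asymmetric eignets}
\begin{definition}
Let $(\YY,\mu_\YY)$ be a probability space. A function $G:\mathbb Z_+\times\XX\times\YY\to\RR$ is an \emph{asymmetric eignet kernel with exponents $(\alpha,\beta)$} if $\sup_y\|G(\ell;\circ,y)\|_{\Lip(\alpha)}<\infty$ for each $\ell$, and there are functions $\D_G\phi_\ell$ on $\YY$ with
\begin{equation}\label{eq:conn}
\phi_\ell(x)=\int_\YY G(\ell;x,y)\D_G\phi_\ell(y)\,d\mu_\YY(y),\qquad
\|\D_G\phi_\ell\|_{L^2(\mu_\YY)}\ls2^{j\beta}\quad(\ell\in\mathbf S_j).
\end{equation}
An \emph{$M$-term eignet} is a sum of at most $M$ terms $w_iG(\ell_i;\circ,y_i)$ with $w_i\in\RR$. An operator $\U$ is \emph{compatible} with $G$ if $\U G$, taken in the variable $x$, is defined and measurable, and $\U$ may be applied under the integral in \eqref{eq:conn}.
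\end{definition}

Let $\U_1,\dots,\U_J$ be compatible with $G$. We denote by $b$ any number such that each $P\in\mathbf V_j$ admits a signed measure $\nu_P$ on $\mathbf S_j\times\YY$ with
\begin{equation}\label{eq:b}
\U_kP(x)=\int\U_kG(\ell;x,y)\,d\nu_P(\ell,y)\quad(1\le k\le J),\qquad|\nu_P|_{TV}\ls2^{jb}\|P\|_2 .
\end{equation}
\emph{One can always take $b=q/2+\beta$.} As in \cite[Lemma~5.3]{Mh}, use the density $\hat P(\ell)\D_G\phi_\ell(y)$ and the Schwarz inequality.

If $G$ does not depend on $\ell$ and the $\D_G\phi_\ell$ are orthogonal, one can take $b=\beta$, by placing the density $\sum_\ell\hat P(\ell)\D_G\phi_\ell$ on a single index. This covers the singular value kernels and the twisted zonal kernels of \cite{Mh}.

\section{Main results}\label{sec:main}
We first state the improved recipe theorem, and then the theorem which shows that it is sharp.

\begin{theorem}\label{th:main}
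Let $1\le p\le\infty$, and let $G$ be an asymmetric eignet kernel with exponents $(\alpha,\beta)$. Let $\U_1,\dots,\U_J$ be compatible with $G$ and derivative-like with exponents $a_k$, and put $a_*=\min_k a_k$. Assume, for some $0\le A\le B$, that
\begin{equation}\label{eq:AB}
\|\U_kG(\ell;\circ,y)\|_\infty\ls2^{jA},\qquad\|\U_kG(\ell;\circ,y)\|_{\Lip(\alpha)}\ls2^{jB}\qquad(\lambda_\ell<2^j,\ y\in\YY,\ k\le J).
\end{equation}
With $b$ as in \eqref{eq:b}, put
\[
\kappa=\frac12+\frac\alpha q,\qquad\gamma_1=b+A,\qquad\gamma_2=b+B .
\]
Let $\gamma>\max(0,a_1,\dots,a_J)$, $\|f\|_{W_{\max(p,2);\gamma}}\le1$ and $M\ge2$.

{\rm(a)} There is an $M$-term eignet $\GG$ such that, for all $k$,
\[
\|\U_kf-\U_k\GG\|_p\ls
\begin{cases}
M^{-\kappa(\gamma-a_k)/(\gamma_2-a_*)},&\gamma<\gamma_2,\\
M^{-\kappa}\log M,&\gamma=\gamma_2,\\
M^{-\kappa},&\gamma>\gamma_2.
\end{cases}
\]

{\rm(b)} Let $M_p=M$ for $p<\infty$, and $M_\infty=M/\log M$. There is also an $M$-term eignet such that, for all $k$,
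\[
\|\U_kf-\U_k\GG\|_p\ls
\begin{cases}
M_p^{-(\gamma-a_k)/(2\gamma_1-2a_*)},&\gamma<\gamma_1,\\
M_p^{-1/2}\log M,&\gamma=\gamma_1,\\
M^{-\frac12-\frac\alpha q\frac{\gamma-\gamma_1}{\gamma_2-\gamma_1}},&\gamma_1<\gamma<\gamma_2.
\end{cases}
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:AB} is the hypothesis of \cite[Theorem~3.2]{Mh}, with the dyadic indexing used in its proof. The convention $0\le A\le B$ costs nothing. With $b=q/2+\beta$, the exponent of $1/M$ in that theorem is
\[
\frac{\gamma-a_k}{2\max(\gamma,b)+2A-2a_*},
\]
and a logarithm is always present. Our exponent is strictly larger whenever $\gamma>b$. It is strictly larger for \emph{every} $\gamma$ if $q(B-A)<2\alpha(\gamma_1-a_*)$. In the remaining cases the two powers agree.

The examples of Section~\ref{sec:tech} are part (a) with $(b,A,B,\alpha)=(q/2,0,1,1)$ and with $(b,A,B)=(\beta,0,0)$. Unlike the coefficients in \cite{Mh}, ours need not have equal moduli.
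\end{remark}

On the torus, with $\U_1$ the identity, taking H\"older norms in \eqref{eq:conn} shows that $\beta+B\ge\alpha$ is necessary. Under this condition the best of the above exponents is optimal.

\begin{theorem}\label{th:sharp}
Let $\XX=\TT^q$, $J=1$, and let $\U_1$ be the identity, with $a_1=0$. Let $0<\alpha\le1$, $\beta\ge0$, $0\le A\le B$, $\beta+B\ge\alpha$ and $b=q/2+\beta$. Let $\Theta$ be the largest exponent of $1/M$ which Theorem~\ref{th:main} supplies for a given $\gamma>0$. If $\gamma\le\gamma_2$, there is a kernel with exponents $(\alpha,\beta)$, satisfying \eqref{eq:AB}, such that
\[
\sup_{\|f\|_{W_{\infty;\gamma}}\le1}\ \inf_{\GG}\|f-\GG\|_2\gs M^{-\Theta},\qquad M\ge1,
\]
where $\GG$ runs over all $M$-term eignets. If $\gamma>\gamma_2$, the same holds with $\Theta+\epsilon$ in place of $\Theta$, for any $\epsilon>0$ and a kernel depending on $\epsilon$.
\end{theorem}

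\section{ReLU$^r$ networks}\label{sec:relu}
In this section $q\ge2$, $r>0$ is real, $s=r+(q+1)/2$, and $G_r(t)=\max(t,0)^r$. An $M$-term network on the sphere $\Sp^q$ is a sum of at most $M$ terms $w_iG_r(x\cdot y_i)$, with $w_i\in\RR$ and $y_i\in\Sp^q$.

Write $G_r*\nu(x)=\int G_r(x\cdot y)\,d\nu(y)$, and identify a function $g$ with the measure $g\,d\mu^*$. By the Funk--Hecke formula (see \cite{Ru}), this operator acts on the space $\HH_\ell$ of spherical harmonics of degree $\ell$ as multiplication by
\begin{equation}\label{eq:FH}
\hat G_r(\ell)=\frac{c_{q,r}}{\Gamma(1+\frac{r-\ell}2)\Gamma(\frac{\ell+r+q+1}2)}
=\frac{c_{q,r}}\pi\,\sin\frac{\pi(\ell-r)}2\;\frac{\Gamma(\frac{\ell-r}2)}{\Gamma(\frac{\ell+r+q+1}2)},
\end{equation}
where $c_{q,r}>0$ and the second form is used for $\ell>r$. The formula also holds for $G_0=1_{(0,\infty)}$.

Call $f$ \emph{admissible} if it has no component in $\HH_\ell$ when $\ell-r\in\{2,4,\dots\}$. Every network is admissible, so only admissible functions can be approximated. For non-integer $r$ there is no restriction.

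For $1\le u\le\infty$ and $2\le p\le\infty$, put
\[
\gamma_{[u]}=\gamma-(q-1)\Big(\frac1u-\frac12\Big)_+,\qquad
\vartheta(u,p)=\begin{cases}0,&u\ge p,\\ \dfrac{1/u-1/p}{1-2/p},&2\le u<p,\\ 1/u,&u<2.\end{cases}
\]
Note that $\vartheta(u,\infty)=1/u$. Thus for $p=\infty$ the condition on $\gamma$ below is exactly the condition for compact embedding in $C(\Sp^q)$.

\begin{theorem}\label{th:relu}
Let $1\le u\le\infty$, $2\le p\le\infty$ and $\gamma>q\vartheta(u,p)$. If $\gamma_{[u]}\ne s$, then for $M\ge2$,
\begin{equation}\label{eq:relu}
\sup_f\ \inf_\GG\|f-\GG\|_p\sim M^{-\min(\gamma_{[u]},\,s)/q}.
\end{equation}
Here $f$ runs over the admissible functions with $\|f\|_{W_{u;\gamma}}\le1$, and $\GG$ over all $M$-term networks. If $\gamma_{[u]}=s$, the lower bound holds, and the upper bound holds with an extra factor $\log M$, or $\sqrt{\log M}$ if $u\ge2$.

Moreover, let $0<a<\min(r,\gamma-q\vartheta(u,p))$. One network can be chosen so that, for every derivative-like $\U$ with exponent $a'\in[0,a]$, the norm $\|\U(f-\GG)\|_p$ obeys the same upper bound multiplied by $M^{a'/q}$.
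\end{theorem}

\begin{remark}
Theorems~4.1 and~4.2 of \cite{Mh} are upper bounds for $u=\max(p,2)$. They have an additional factor of at least $\sqrt{\log M}$, and a further factor $M^\delta$ for non-integer $r$. Both are removed here; for $p<2$, use the bound for $p=2$. The activation $|t|^r$, which \cite{Mh} uses for non-integer $r$, is covered for even $f$ by taking the even part of our network.
\end{remark}

On the unit ball $\BB^q\subset\RR^q$, an $M$-term network is a sum of at most $M$ terms $w_iG_r(\omega_i\cdot x-t_i)$ with arbitrary parameters. Let $W_{u;\gamma}(\BB^q)$ be the space of restrictions of functions in the Besov space $B^\gamma_{u,\infty}(\RR^q)$. It contains the classical Sobolev space of order $\gamma$ in $L^u$.

\begin{theorem}\label{th:ball}
{\rm(a)} The upper bounds for $\|f-\GG\|_p$ in Theorem~\ref{th:relu} hold on $\BB^q$ for all $f$ in the unit ball of $W_{u;\gamma}(\BB^q)$.

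{\rm(b)} Let $r$ be an integer. For every $M$ there is a smooth $f$, supported inside $\BB^q$, such that $\|f\|_{C^k}\le c_kM^{k/q}$ for all $k\ge0$, and $\|f-\GG\|_{L^2(\BB^q)}\gs1$ for all $M$-term networks $\GG$.
\end{theorem}

\begin{remark}
By interpolation, every Sobolev or Besov norm of order $\gamma>0$ of the function in (b) is $\ls M^{\gamma/q}$. Hence, for integer $r$, $2\le u,p\le\infty$ and $q\vartheta(u,p)<\gamma<s$, the order of approximation on the ball is exactly $M^{-\gamma/q}$.

Also, $H^s(\BB^q)$ embeds in the variation space \cite[Theorem~1]{MSX}. So Siegel's rate $M^{-s/q}$ on that space is exact in $L^p$ for $p\ge2$. This answers the question on logarithmic factors in \cite[Section~1]{Si}.
\end{remark}

\section{Proofs}\label{sec:proofs}
Section~\ref{sec:thin} contains a lemma on thinning a measure, on which the upper bounds rest. The theorems of Section~\ref{sec:main} are proved in Section~\ref{sec:pmain}, and those of Section~\ref{sec:relu} in Sections~\ref{sec:pup} and~\ref{sec:plow}.

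\subsection{Thinning a measure}\label{sec:thin}
We use Richter's theorem \cite{Ri} in the following form. Given a finite signed measure $\nu$ and finitely many bounded measurable functions, there is a finitely supported measure which gives them the same integrals and has total variation at most $|\nu|_{TV}$.

We also use the partial colouring theorem of Lovett and Meka \cite{LM}. They state it for finitely many vectors, with $|\chi_z|\ge1-\delta$ in place of $|\chi_z|=1$. The form below follows by compactness.

\begin{lemma}\label{le:LM}
Let $v_1,v_2,\ldots\in\RR^n$ and $t_i\ge0$ satisfy $\sum_i\exp(-t_i^2/16)\le n/16$. Then there is $\chi\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|\chi\cdot v_i|\le t_i|v_i|_2$ for all $i$.
\end{lemma}

\begin{lemma}\label{le:thin}
Let $d,K>0$, and let $\mathcal F$ be a family of functions from a set $\Omega$ to $[-1,1]$. Suppose that for every finite $Z\subset\Omega$ and $0<\epsilon\le1$, the family contains an $\epsilon$-net of at most $K\epsilon^{-d}$ elements for the seminorm $\|h\|_Z=(|Z|^{-1}\sum_{z\in Z}h(z)^2)^{1/2}$. Let $m\ge1$, and let $\mathcal V$ be a space of functions on $\Omega$ of dimension at most $m/128$.

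Then for every finitely supported signed measure $\nu$ there is a measure $\nu'$ with at most $m$ atoms such that $\nu-\nu'$ annihilates $\mathcal V$ and
\[
\sup_{h\in\mathcal F}\Big|\int h\,d(\nu-\nu')\Big|\le c(K,d)\,|\nu|_{TV}\,m^{-1/2-1/d}.
\]
\end{lemma}

\begin{proof}
Let $|\nu|_{TV}=1$. If $m<128$, take $\nu'=0$. Otherwise, suppose that $\nu$ has $k>m$ atoms, with weights $w_z$. Let $Z$ consist of the $n=\lceil k/2\rceil\ge64$ atoms with the smallest $|w_z|$. Then $|w_z|\le2/k$ on $Z$.

Put $\epsilon_i=2^{-i}(64K/n)^{1/d}$, and assume first that $\epsilon_0\le1$. Choose $\epsilon_i$-nets $\mathcal C_i\subset\mathcal F$ with $|\mathcal C_i|\le2^{id}n/64$. For $h\in\mathcal C_i$, $i\ge1$, choose $h^-\in\mathcal C_{i-1}$ with $\|h-h^-\|_Z\le\epsilon_{i-1}$. Apply Lemma~\ref{le:LM} in $\RR^Z$ to the following vectors:
\begin{itemize}
\item with threshold $0$, the vector $(|w_z|)$, and the vectors $(w_zh(z))$ for $h$ in $\mathcal C_0$ or in a basis of $\mathcal V$;
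\item with threshold $t_i=4\sqrt{i(d+1)\log2}$, the vectors $(w_z(h-h^-)(z))$ for $h\in\mathcal C_i$, $i\ge1$.
\end{itemize}
The first group contributes at most $3n/64$ to the sum in that lemma, and the second at most $\sum_{i\ge1}2^{-i}n/64=n/64$. So the lemma applies. Replacing $\chi$ by $-\chi$ if necessary, we have $\chi_z=-1$ for at least $n/4$ points.

Replace $w_z$ by $(1+\chi_z)w_z$ for $z\in Z$. The new measure has at most $7k/8$ atoms, total variation $1$, and the same integrals on $\mathcal V$. For $h\in\bigcup_i\mathcal C_i$, telescoping down to $\mathcal C_0$ gives
\[
\Big|\sum_{z\in Z}\chi_zw_zh(z)\Big|\le\sum_{i\ge1}t_i\,\frac2k\sqrt n\,\epsilon_{i-1}\ls k^{-1/2-1/d}.
\]
By density this holds for all $h\in\mathcal F$. If $\epsilon_0>1$, omit the vectors which involve the nets. The same bound then holds trivially, since $k\ls1$.

Repeat this step until at most $m$ atoms remain. The successive values of $k$ exceed $m$ and decrease geometrically, so the errors add up to $\ls m^{-1/2-1/d}$.
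\end{proof}

\subsection{Proofs of the theorems in Section~\ref{sec:main}}\label{sec:pmain}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $I$ be a finite set of levels and $f_I=\sum_{j\in I}\tau_jf$. Fix $0\le\epsilon\le1$ and put $A_\epsilon=A+\epsilon(B-A)$. Let $\Omega$ be the disjoint union of the sets $\mathbf S_j\times\YY$, $j\in I$. On the $j$-th of these sets define
\[
h_{k,x}(\ell,y)=2^{-jA_\epsilon}\U_kG(\ell;x,y),\qquad\nu=2^{jA_\epsilon}\nu_{\tau_jf}.
\]
By \eqref{eq:b}, $\U_kf_I(x)=\int h_{k,x}\,d\nu$ and $|\nu|_{TV}\ls\sum_{j\in I}2^{j(b+A_\epsilon-\gamma)}$. A measure $\nu'$ with $m$ atoms defines one $m$-term eignet $\GG$ with $\U_k\GG(x)=\int h_{k,x}\,d\nu'$ for all $k$. By \eqref{eq:AB}, $|h_{k,x}|\ls1$ and
\[
|h_{k,x}-h_{k,x'}|\ls2^{-jA_\epsilon}\min\big(2^{jA},2^{jB}\rho(x,x')^\alpha\big)\le\rho(x,x')^{\epsilon\alpha}.
\]

Let $\epsilon>0$. The nets of $\XX$ show that a constant multiple of the family $\{h_{k,x}\}$ satisfies the hypothesis of Lemma~\ref{le:thin} with $d=q/(\epsilon\alpha)$, uniformly in $I$. Apply Richter's theorem to the $h_{k,x}$ with $x$ in a fine net. This replaces $\nu$ by a finitely supported measure, with an error which is arbitrarily small uniformly in $k$ and $x$. Lemma~\ref{le:thin} now gives an $m$-term eignet with
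\begin{equation}\label{eq:key}
\max_k\|\U_k(f_I-\GG)\|_\infty\ls m^{-1/2-\epsilon\alpha/q}\sum_{j\in I}2^{j(\gamma_1+\epsilon(B-A)-\gamma)}.
\end{equation}

\emph{Part (a).} Take $\epsilon=1$, $m=M$ and $I=\{0,\dots,n\}$. By \eqref{eq:tail} and \eqref{eq:key}, the error for $\U_k$ is
\[
\ls2^{-n(\gamma-a_k)}+M^{-\kappa}\sum_{j\le n}2^{j(\gamma_2-\gamma)}.
\]
If $\gamma<\gamma_2$, choose $2^{n(\gamma_2-a_*)}\sim M^\kappa$. The second term is then $\sim2^{-n(\gamma-a_*)}$, so the first term dominates and gives the assertion. If $\gamma\ge\gamma_2$, choose $n=\lceil c\log M\rceil$ with $c$ so large that the first term is at most $M^{-\kappa}$.

\emph{Part (b), $\gamma_1<\gamma<\gamma_2$.} Choose $j_0$ with $2^{j_0(B-A)}\sim M^{\alpha/q}$, and $n>j_0$ so large that \eqref{eq:tail} is $\ls M^{-\kappa}$. Use \eqref{eq:key} twice with $m=\lfloor M/2\rfloor$. For the levels $j\le j_0$ take $\epsilon=1$. For $j_0<j\le n$ take a fixed $\epsilon>0$ with $\gamma_1+\epsilon(B-A)<\gamma$. Both sums are dominated by their terms next to $j_0$, and both errors are $\ls M^{-1/2}2^{j_0(\gamma_1-\gamma)}$. This is the asserted bound.

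\emph{Part (b), $\gamma\le\gamma_1$.} Here we sample as in \cite{Mh}. Take $\epsilon=0$ and $I=\{0,\dots,n\}$ with $n\ls\log M$, and put $V=|\nu|_{TV}$. Draw $M$ independent points from $|\nu|/V$, and give them weights $\pm V/M$ according to the sign of $\nu$. By Hoeffding's inequality, the error $e_k(x)$ for $h_{k,x}$ satisfies
\[
\mathsf{Prob}\big(|e_k(x)|>tVM^{-1/2}\big)\le2e^{-ct^2}.
\]
For $p<\infty$ this gives $\EE\sum_k\|e_k\|_p^p\ls(VM^{-1/2})^p$. For $p=\infty$, the $\alpha$-H\"older constant of $e_k/V$ is $\ls2^{n(B-A)}\le M^{c}$, so a union bound over a net of polynomially many points applies. In both cases some sample has $\max_k\|e_k\|_p\ls VM_p^{-1/2}$. The total error is therefore
\[
\ls2^{-n(\gamma-a_k)}+M_p^{-1/2}\sum_{j\le n}2^{j(\gamma_1-\gamma)}.
\]
Choose $2^{n(\gamma_1-a_*)}\sim M_p^{1/2}$ if $\gamma<\gamma_1$, and $n=\lceil c\log M\rceil$ with $c$ large if $\gamma=\gamma_1$.
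\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
For each $0<t\le1/q$ we construct a kernel for which the lower bound holds with the exponent
\[
\theta(t)=t\gamma+\max\big(0,\ \tfrac12-t\gamma_1,\ \kappa-t\gamma_2\big).
\]

\emph{The kernel.} We use the real trigonometric system. For $k\in\{1,2,\dots\}^q$ let $C_k=\sqrt2\cos(k\cdot x)$. List the functions $\sqrt2\sin(k\cdot x)$, for the same $k$, as $\psi_1,\psi_2,\dots$ in order of increasing $|k|_2$. The frequency of $\psi_i$ is $\ls i^{1/q}$. For $j\ge0$ and $N=2^j$, put
\[
\Lambda_j=\{N,\dots,2N-1\}^q,\qquad L_j=\lceil N^{1/t-q}\rceil,\qquad\eta_j=\min\big(N^A,N^{B-\alpha/(qt)}\big).
\]
Going through $\Lambda_0,\Lambda_1,\dots$ in order, assign to each $k\in\Lambda_j$ the set $I_k$ of the first $L_j$ positive integers not yet used. The $\psi_i$ assigned at level $j$ have frequency $\ls N^{1/(qt)}$.

Let $\YY=[0,1)$, and let $y\mapsto i_k(y)$ be uniformly distributed on $I_k$. If $\phi_\ell=C_k$ with $k\in\Lambda_j$, set
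\[
G(\ell;\circ,y)=N^{-\beta}C_k+\eta_j\Big(\psi_{i_k(y)}-\frac1{L_j}\sum_{i\in I_k}\psi_i\Big),\qquad\D_G\phi_\ell=N^\beta .
\]
For all other $\ell$ set $G(\ell;\circ,y)=(1+\lambda_\ell)^{-\beta}\phi_\ell$ and $\D_G\phi_\ell=(1+\lambda_\ell)^\beta$. Then \eqref{eq:conn} holds. Condition \eqref{eq:AB} follows from the choice of $\eta_j$ and the inequalities $-\beta\le A$ and $\alpha-\beta\le B$.

\emph{The target.} Given $M$, take the least $j$ with $N^qL_j\ge4M$, so that $N\sim M^t$. Tensor products of Rudin--Shapiro polynomials give signs for which
\[
f=\sum_{k\in\Lambda_j}f_kC_k,\qquad f_k=\pm N^{-\gamma-q/2},
\]
satisfies $\|f\|_\infty\ls N^{-\gamma}$. Hence $\|f\|_{W_{\infty;\gamma}}\ls1$.

Let $\GG$ be an $M$-term eignet. Say that its term $G(\ell;\circ,y)$ \emph{marks} $i$ if $\phi_\ell=\psi_i$, or if $\phi_\ell=C_k$ with $k\in\Lambda_j$ and $i_k(y)=i$. Each term marks at most one index. So for at least half of the $k\in\Lambda_j$, at least half of $I_k$ is unmarked.

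For such a $k$, let $w$ be the sum of the coefficients of the terms with $\phi_\ell=C_k$. The Fourier coefficient of $\GG$ is $wN^{-\beta}$ at $C_k$, and $-w\eta_j/L_j$ at every unmarked $\psi_i$, $i\in I_k$. These coefficients contribute to $\|f-\GG\|_2^2$ at least
\[
(f_k-wN^{-\beta})^2+\frac{w^2\eta_j^2}{2L_j}\gs f_k^2\min\Big(1,\frac{N^{2\beta}\eta_j^2}{L_j}\Big).
\]
Summing over $k$ and using $L_j\sim MN^{-q}$, we obtain
\[
\|f-\GG\|_2\gs N^{-\gamma}\min\big(1,\ N^{\gamma_1}M^{-1/2},\ N^{\gamma_2}M^{-\kappa}\big)\sim M^{-\theta(t)}.
\]

\emph{The choice of $t$.} If $\gamma>\gamma_2$, take $t$ small, since $\theta(t)\to\kappa=\Theta$ as $t\to0$. Let $\gamma\le\gamma_2$. By our assumptions, $t_1=1/(2\gamma_1)$ and $t_2=\kappa/\gamma_2$ are at most $1/q$.
\begin{itemize}
\item If $t_1\le t_2$, then $\theta(t_2)=\kappa\gamma/\gamma_2$.
\item If $t_1>t_2$ and $\gamma\le\gamma_1$, then $\theta(t_1)=\gamma/(2\gamma_1)$.
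\item If $t_1>t_2$ and $\gamma>\gamma_1$, then $t_0=\alpha/(q(\gamma_2-\gamma_1))<t_1$ and $\theta(t_0)=\frac12+t_0(\gamma-\gamma_1)$.
\end{itemize}
In each case the value of $\theta$ is one of the exponents in Theorem~\ref{th:main}, and so is at most $\Theta$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{th:relu}}\label{sec:pup}
On the sphere we define $\sigma_N$ by the multiplier $H(\ell/N)$ on $\HH_\ell$. This changes neither the Sobolev classes nor the derivative-like operators. Throughout, $N=2^j$.

We use the Jackson and Nikolskii inequalities, and the following consequence of the localization of smoothly filtered kernels \cite[Chapter~2]{DX}. Call $h$ a \emph{symbol of order $\lambda$} if $|h^{(k)}(t)|\le c_kt^{\lambda-k}$ for all $k$ and large $t$. For example, $\Gamma(t/2+z)/\Gamma(t/2+z')$ is a symbol of order $z-z'$.
\begin{quote}
(M) Suppose that a multiplier agrees with a symbol of order $\lambda$ for large even $\ell$, and with another such symbol for large odd $\ell$. On the polynomials whose components have degrees in $[N/8,2N]$, its norm is $\ls N^\lambda$ in every $L^v$, $1\le v\le\infty$.
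\end{quote}

For $j\ge1$, let $\mathcal B_j$ be the space of admissible polynomials with degrees in $[N/8,2N]$. Let $\pi_j$ be $\sigma_{2N}-\sigma_{N/4}$ followed by the orthogonal projection onto the admissible functions. That projection is either the identity or a parity projection plus an operator of finite rank. So the $\pi_j:L^v\to\mathcal B_j$ are uniformly bounded, and $\pi_j\tau_jf=\tau_jf$ for admissible $f$. Let $\D$ be the inverse of $g\mapsto G_r*g$ on the admissible polynomials.

The loss in the first lemma is the usual one for Fourier integral operators \cite{SSS}; see \cite{HT} for Sobolev embeddings of related spaces of networks. We give a direct proof.

\begin{lemma}\label{le:tv}
For $1\le u\le2$ and $P\in L^u$, we have $\|\D\pi_jP\|_u\ls N^{s+(q-1)(1/u-1/2)}\|P\|_u$. For $P\in\mathcal B_j$, the same bound holds for $\|\D P\|_u$.
\end{lemma}

\begin{proof}
The case $u=2$ follows from \eqref{eq:FH}. By the Riesz--Thorin theorem, it remains to show that the kernel $K(x\cdot y)$ of $\D\pi_j$ has $L^1$ norm $\ls N^{r+q}$. We may assume that $N$ is large.

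Let $p_\ell$ be the orthonormal polynomials for the weight $(1-t^2)^{q/2-1}$. By the addition formula, $K=\sum c_\ell p_\ell$, where
\[
c_\ell=c\,\big(H(\ell/(2N))-H(4\ell/N)\big)\,p_\ell(1)/\hat G_r(\ell)
\]
if $\hat G_r(\ell)\ne0$, and $c_\ell=0$ otherwise. Here $p_\ell(1)=c\sqrt{\dim\HH_\ell}$ is a symbol of order $(q-1)/2$. The sine in \eqref{eq:FH} changes its sign, but not its modulus, when $\ell$ increases by $2$. Hence
\[
|c_\ell|\ls N^{r+q},\qquad|c_{\ell-1}+c_{\ell+1}|\ls N^{r+q-1}.
\]
We have $tp_\ell=\xi_{\ell+1}p_{\ell+1}+\xi_\ell p_{\ell-1}$ with $\xi_\ell=1/2+O(1/\ell)$. So the coefficients of $tK(t)$ are $O(N^{r+q-1})$. Parseval's identity gives $\|(1+N|t|)K\|_2\ls N^{r+q+1/2}$. Since $\|(1+N|t|)^{-1}\|_2\ls N^{-1/2}$, the Schwarz inequality gives $\|K\|_1\ls N^{r+q}$.

For the last assertion, repeat the argument with $\sigma_{4N}-\sigma_{N/8}$, which is the identity on $\mathcal B_j$.
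\end{proof}

The next lemma reduces all real powers $r$ to one discrepancy problem for hemispheres. With the convention $y_0=1$, put
\[
\disc(\nu)=\sup_{x\in\Sp^q}\ \max_{0\le k\le q+1}\Big|\int_{x\cdot y>0}y_k\,d\nu(y)\Big|.
\]

\begin{lemma}\label{le:disc}
{\rm(a)} For every finite signed measure $\nu$ and $i\ge0$, $\|\tau_i(G_r*\nu)\|_\infty\ls2^{-ir}\disc(\nu)$.

{\rm(b)} For $g\in L^1$ and $m\ge1$, there is a network $\GG$ with at most $m$ terms such that $e=G_r*g-\GG$ satisfies
\[
\|\tau_ie\|_\infty\ls\|g\|_1\,m^{-(q+1)/(2q)}\,2^{-ir}\quad(i\ge0),\qquad\tau_ie=0\quad\text{if }2^{iq}\le cm .
\]
\end{lemma}

\begin{proof}
(a) Clearly $\|G_0*\nu\|_\infty\le\disc(\nu)$. As a function on $\RR^{q+1}$, $G_1*\nu$ vanishes at the origin and has weak gradient $\int_{x\cdot y>0}y\,d\nu(y)$. Its Lipschitz norm on the sphere is therefore $\ls\disc(\nu)$. With Jackson's inequality, this proves (a) for $r=0$ and $r=1$.

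By \eqref{eq:FH}, $\hat G_0$ does not vanish at odd $\ell$, and there $\hat G_r/\hat G_0$ is a symbol of order $-r$, because the quotient of the sines is constant. Likewise, $\hat G_1$ does not vanish at even $\ell$, and there $\hat G_r/\hat G_1$ is a symbol of order $1-r$. Apply (M) to the odd part of $\tau_i(G_0*\nu)$ and to the even part of $\tau_i(G_1*\nu)$, and add the results. For bounded $i$, the multipliers act on a fixed finite dimensional space and are bounded there.

(b) Let $\mathcal V$ be the largest space of the form $\bigoplus_{\ell<n}\HH_\ell$, $n\ge0$, with dimension at most $m/128$. Partition the sphere into finitely many cells of diameter at most $\delta$. On each cell apply Richter's theorem to $g\,d\mu^*$, a basis of $\mathcal V$, and $y_0,\dots,y_{q+1}$. The resulting finitely supported measure $\nu$ has the same integrals on $\mathcal V$, and $|\nu|_{TV}\le\|g\|_1$. Only cells which meet both a hemisphere and its complement contribute to the discrepancy. Thus
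\[
\disc(g\,d\mu^*-\nu)\le2\sup_x\int_{|x\cdot y|\le\delta}|g|\,d\mu^*,
\]
which tends to $0$ with $\delta$.

Open hemispheres cut $O(n^q)$ different subsets from any $n$ points. Haussler's packing lemma \cite[Lemma~5.14]{Ma2} states that, in a set system with this property, a family of subsets of a finite set $Z$ whose pairwise symmetric differences exceed $\epsilon^2|Z|$ has $\ls\epsilon^{-2q}$ members. So the functions $y\mapsto y_k1_{x\cdot y>0}$ satisfy the hypothesis of Lemma~\ref{le:thin} with $d=2q$. For $\delta$ small enough we obtain $\nu'$, with at most $m$ atoms, such that $g\,d\mu^*-\nu'$ annihilates $\mathcal V$ and has discrepancy $\ls\|g\|_1m^{-(q+1)/(2q)}$. Take $\GG=G_r*\nu'$ and use (a).
\end{proof}

For a fixed $0<a<r$, we measure errors by
\[
[e]_{v,j}=\sum_{i\ge0}2^{a(i-j)_+}\|\tau_ie\|_v .
\]
Then $\|e\|_v\le[e]_{v,n}\le2^{a(j-n)}[e]_{v,j}$ for $j\ge n$, and $[P]_{v,j}\ls\|P\|_v$ for $P\in\mathcal B_j$.

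\begin{lemma}\label{le:block}
Let $P\in\mathcal B_j$, $m\ge1$ and $2\le v<\infty$. Each of the following bounds is achieved by a network with $\ls m$ terms:
\begin{align}
[P-\GG]_{\infty,j}&\ls m^{-(q+1)/(2q)}\min\big(N^q\|P\|_1,\ N^{(q+1)/2}\|P\|_2\big),\label{eq:B1}\\
[P-\GG]_{v,j}&\ls(N^q/m)^{1/2}\|P\|_2+(N^q/m)\|P\|_1.\label{eq:B2}
\end{align}
\end{lemma}

\begin{proof}
We first construct a difference operator which damps the low frequencies of a neuron. Let $R_{kl}^\theta$ act on functions by rotation through the angle $\theta$ in the $(k,l)$ coordinate plane, and let $D_{kl}$ be its generator. The Laplace--Beltrami operator is $\Delta=\sum_{k<l}D_{kl}^2$. For $h=c_0/N$, put
\[
T=\sum_{k<l}\big(2I-R_{kl}^h-R_{kl}^{-h}\big).
\]
This operator is self-adjoint and preserves each $\HH_\ell$. It maps networks to networks, multiplying the number of terms by at most a constant.

For a polynomial $Q$ of degree at most $n$, the trigonometric Bernstein inequality on the orbits gives $\|D_{kl}Q\|\le n\|Q\|$ in every $L^z$ norm, $1\le z\le\infty$. By Taylor's formula,
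\[
\|TQ\|\ls\min(1,hn)^2\|Q\|,\qquad\|(T+h^2\Delta)Q\|\ls(hn)^4\|Q\| .
\]
On $\mathcal B_j$, (M) gives $\|\Delta Q\|\gs N^2\|Q\|$, and hence $\|TQ\|\ge(c_1c_0^2-c_2c_0^4)\|Q\|$. Fix $c_0$ small. Then $T$ is invertible on $\mathcal B_j$, with a uniformly bounded inverse in every $L^z$.

Fix an integer $L\ge r+1/2$, and put $g=\D T^{-L}P$. Then $P=T^L(G_r*g)$. By Lemma~\ref{le:tv},
\begin{equation}\label{eq:g}
\|g\|_1\ls N^{r+q}\|P\|_1,\qquad\|g\|_1\le\|g\|_2\ls N^s\|P\|_2 .
\end{equation}
Also, $T^L$ has norm $\ls\min(1,2^{2L(i-j)})$ on the range of $\tau_i$.

To prove \eqref{eq:B1}, apply $T^L$ to the network of Lemma~\ref{le:disc}(b). The error $T^Le$ satisfies
\[
\|\tau_iT^Le\|_\infty\ls\|g\|_1m^{-(q+1)/(2q)}N^{-r}2^{-r|i-j|}.
\]
Sum over $i$, using $a<r$ and \eqref{eq:g}.

To prove \eqref{eq:B2}, let $\Psi_i(\circ,y)=T^L\tau_iG_r(\circ\cdot y)$. This is the kernel of a product of commuting self-adjoint operators, so it is symmetric. Lemma~\ref{le:disc}(a) for a point mass, and \eqref{eq:FH}, give
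\begin{equation}\label{eq:atom}
\|\tau_iG_r(\circ\cdot y)\|_\infty\ls2^{-ir},\qquad\|\tau_iG_r(\circ\cdot y)\|_2\ls2^{-i(r+1/2)}.
\end{equation}
Therefore $|\Psi_i|\ls N^{-r}2^{-r|i-j|}$ and $\|\Psi_i(x,\circ)\|_2\ls N^{-r-1/2}2^{-r|i-j|}$.

We may assume that $m$ is an integer and $P\ne0$. Draw $y_1,\dots,y_m$ independently with density $w=\frac12(|g|/\|g\|_1+g^2/\|g\|_2^2)$, and set
\[
\GG=\frac1m\sum_{k=1}^m\frac{g(y_k)}{w(y_k)}\,T^LG_r(\circ\cdot y_k).
\]
Then $\tau_i\GG(x)$ is an average of $m$ independent copies of $X=g(y)\Psi_i(x,y)/w(y)$, and $\EE X=\tau_iP(x)$. By \eqref{eq:g},
\begin{align*}
|X|&\le2\|g\|_1\|\Psi_i\|_\infty\ls2^{-r|i-j|}N^q\|P\|_1,\\
(\EE X^2)^{1/2}&\le\sqrt2\,\|g\|_2\|\Psi_i(x,\circ)\|_2\ls2^{-r|i-j|}N^{q/2}\|P\|_2 .
\end{align*}
Integrating Bernstein's tail inequality gives
\[
\big(\EE|\tau_i(P-\GG)(x)|^v\big)^{1/v}\ls m^{-1/2}(\EE X^2)^{1/2}+m^{-1}\sup|X| .
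\]
Integrate the $v$-th power over $x$, and then sum over $i$. It follows that $\EE[P-\GG]_{v,j}$ is bounded by the right side of \eqref{eq:B2}.
\end{proof}

\begin{lemma}\label{le:split}
Let $P=\tau_jf$, with $f$ admissible and $j\ge1$. Let $0<m\le N^q$ be real, $\varrho=N^q/m$, $1\le u\le\infty$, $2\le v<\infty$, and $\eta=(1-1/q)(1/u-1/2)_+$. Each of the following bounds is achieved by a network with $\ls m$ terms, which is zero if $m<1$:
\begin{align}
[P-\GG]_{v,j}&\ls\varrho^{\vartheta(u,v)}m^\eta\|P\|_u,\label{eq:S1}\\
[P-\GG]_{\infty,j}&\ls\varrho^{2/v}\|P\|_v.\label{eq:S2}
\end{align}
\end{lemma}

\begin{proof}
If $m<1$, both bounds follow from the Nikolskii inequality, since $\vartheta(u,v)\ge\max(\eta,1/u-1/v)$. Let $m\ge1$, and normalize the norm on the right side to be $1$. For any partition of the sphere into sets $E$, we have $P=\sum_E\pi_j(P1_E)$. Each piece lies in $\mathcal B_j$, and its $L^z$ norms are $\ls$ those of $P1_E$. We partition according to the size of $|P|$.

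\emph{Proof of \eqref{eq:S1} for $u\ge2$.} If $u\ge v$, take $\GG=0$. Otherwise cut at the height $\lambda\ge1$ given by $\lambda^{u(1-2/v)}=\varrho$. The lower piece has $L^v$ norm $\ls\lambda^{1-u/v}=\varrho^{\vartheta(u,v)}$, and we discard it. By \eqref{eq:B2}, the upper piece is approximated with error
\[
\ls\varrho^{1/2}\lambda^{1-u/2}+\varrho\lambda^{1-u}\le2\lambda^{1-u/v}.
\]

\emph{Proof of \eqref{eq:S1} for $u<2$.} Cut at $\lambda=\varrho^{1/u}$ and at $\lambda'=\lambda m^{(1-1/q)/u}$. The lowest piece is $O(\lambda)$, and we discard it. For the middle piece, \eqref{eq:B2} gives the error
\[
\ls\varrho^{1/2}(\lambda')^{1-u/2}+\varrho\lambda^{1-u}=\lambda m^\eta+\lambda .
\]
For the top piece, \eqref{eq:B1} gives the error $\ls m^{-(q+1)/(2q)}N^q(\lambda')^{1-u}=\lambda m^\eta$.

\emph{Proof of \eqref{eq:S2}.} Cut at $\lambda=\varrho^{2/v}$ and discard the lower piece. For the upper piece, \eqref{eq:B1} gives the error $\ls\varrho^{(q+1)/(2q)}\lambda^{1-v/2}\le\lambda$.
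\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:relu}]
Write $\vartheta=\vartheta(u,p)$, and let $0<a<\min(r,\gamma-q\vartheta)$. For $n\ge1$ put $\varepsilon_n=2^{-n\min(\gamma_{[u]},s)}$. If $\gamma_{[u]}=s$, multiply this by $n$, or by $\sqrt n$ if $u\ge2$. It suffices to find a network with $\ls2^{nq}$ terms such that
\begin{equation}\label{eq:goal}
[f-\GG]_{p,n}\ls\varepsilon_n .
\end{equation}
Indeed, $\|\U e\|_p\ls\sum_i2^{ia'}\|\tau_ie\|_p\le2^{na'}[e]_{p,n}$ for $0\le a'\le a$, and we then take $2^{nq}$ comparable to a small multiple of $M$. For bounded $M$, take $\GG=0$.

For any admissible $F$, Lemma~\ref{le:disc}(b) with $m=2^{nq}$ gives a network $\GG_0$ with
\begin{equation}\label{eq:low}
[\sigma_{2^n}F-\GG_0]_{\infty,n}\ls2^{-ns}\|\D\sigma_{2^n}F\|_1 .
\end{equation}
By Lemma~\ref{le:tv}, $\|\D\sigma_{2^n}f\|_1\ls\sum_{j\le n}2^{j(s-\gamma_{[u]})}$. For $u\ge2$, Parseval's identity gives the better bound $(\sum_{j\le n}4^{j(s-\gamma)})^{1/2}$. So for $F=f$ the right side of \eqref{eq:low} is $\ls\varepsilon_n$.

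Choose $\delta>0$ with $a+(q+\delta)\vartheta<\gamma$. For $j>n$ put $m_j=2^{nq-\delta(j-n)}$. Then $\sum m_j\ls2^{nq}$ and $2^{jq}/m_j=2^{(q+\delta)(j-n)}$.

Let $p<\infty$. By \eqref{eq:S1} with $v=p$ and $m=m_j$, there are networks $\GG_j$, only finitely many of them nonzero, with
\[
[\tau_jf-\GG_j]_{p,n}\ls2^{(j-n)(a+(q+\delta)\vartheta)}\,2^{nq\eta}\,2^{-j\gamma}=2^{-n\gamma_{[u]}}\,2^{(j-n)(a+(q+\delta)\vartheta-\gamma)}.
\]
These bounds add up to $\ls\varepsilon_n$. So $\GG=\GG_0+\sum_{j>n}\GG_j$ satisfies \eqref{eq:goal}.

For $p=\infty$ we approximate twice. Choose $\bar a$ with $a<\bar a<\min(r,\gamma-q/u)$, and a finite $v\ge2$ with $2(q+\delta)/v<\bar a-a$. Since $\vartheta(u,v)\le1/u$, the case just proved applies with $v,\bar a$ in place of $p,a$. It gives a network $\GG'$ whose admissible residual $F=f-\GG'$ satisfies
\[
\|F\|_v\ls\varepsilon_n,\qquad\|\tau_jF\|_v\ls2^{-\bar a(j-n)}\varepsilon_n\quad(j>n).
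\]
For this $F$, the right side of \eqref{eq:low} is $\ls\|F\|_2\ls\varepsilon_n$, by \eqref{eq:FH}. By \eqref{eq:S2} with $m=m_j$, there are networks $\GG_j$ with
\[
[\tau_jF-\GG_j]_{\infty,n}\ls2^{(j-n)(a+2(q+\delta)/v-\bar a)}\varepsilon_n\qquad(j>n).
\]
These bounds are summable, so $\GG'+\GG_0+\sum_{j>n}\GG_j$ satisfies \eqref{eq:goal}.
\end{proof}

\subsection{Lower bounds, and the Euclidean ball}\label{sec:plow}
We use the following observation in $L^2$. Let $0<c_1\le1$ and $Q\ne0$, and suppose that
\begin{equation}\label{eq:dual}
\langle f,Q\rangle\ge c_1\|f\|_2\|Q\|_2,\qquad\langle\varphi,\GG\rangle=0,\qquad\|Q-\varphi\|_2\le\tfrac12c_1\|Q\|_2 .
\end{equation}
Then $\|f-\GG\|_2\ge\langle f,\varphi\rangle/\|\varphi\|_2\ge c_1\|f\|_2/3$. We obtain $\varphi$ from the next lemma.

\begin{lemma}\label{le:sos}
Let $V$ be a $D$-dimensional space of functions on a probability space, with an orthonormal basis satisfying $\sum e_k^2\equiv D$. Given $M$ points, there is a sum $\psi$ of squares of elements of $V$ which vanishes at these points and satisfies $0\le\psi\le1$ and $\int(1-\psi)\le M/D$.
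\end{lemma}

\begin{proof}
The sum $\sum e_k^2$ does not depend on the orthonormal basis. Choose the basis so that $e_1,\dots,e_{D'}$ span the subspace vanishing at the points. Then $D'\ge D-M$. Take $\psi=D^{-1}\sum_{k\le D'}e_k^2$.
\end{proof}

The hypothesis holds for every rotation invariant space of polynomials on a sphere, and for tensor products of such spaces.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:relu}]
It suffices to treat $p=2$. Let the \emph{good parity} be that of $r+1$ if $r$ is an integer, and even otherwise. Functions of good parity are admissible, and $|\hat G_r(\ell)|\sim(1+\ell)^{-s}$ for all $\ell$ of good parity.

Let $N=2^j$ be the least power of $2$ with $N^q\ge C_0M$, where $C_0$ is a large constant. Let $\GG$ be a network with parameters $y_1,\dots,y_M$. Take $\psi$ from Lemma~\ref{le:sos} for these points and the space of even polynomials of degree at most $N$. For a polynomial $g$ of good parity and degree at most $N$, put $\varphi=\D(\psi g)$. Since $G_r*\varphi(y_i)=\psi(y_i)g(y_i)=0$, we have
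\begin{equation}\label{eq:cert}
\langle\varphi,\GG\rangle=0,\qquad\|\D g-\varphi\|_2\ls N^s\|(1-\psi)g\|_2\ls C_0^{-1/4}N^s\|g\|_4 .
\end{equation}

\emph{The bound $M^{-s/q}$.} Let $g$ be the constant $1$ or a coordinate function, whichever has good parity, and let $f=G_r*g$. For $C_0$ large, $\langle f,\varphi\rangle=\int g^2\psi\gs1$, while $\|\varphi\|_2\ls N^s$. Thus the fixed polynomial $f$ satisfies $\|f-\GG\|_2\gs N^{-s}$.

\emph{The bound $M^{-\gamma_{[u]}/q}$.} Let $\Phi(x\cdot y)$ be $N^{-q}$ times the part of good parity of the kernel of $\tau_j$, and let $K=N^sG_r*\Phi$. Using \eqref{eq:FH} and \eqref{eq:atom}, we have
\[
\|\Phi\|_1\ls N^{-q},\qquad\|\Phi\|_\infty\ls1,\qquad\|\Phi\|_2^2\sim\|K\|_2^2\sim N^{-q},\qquad\|K\|_\infty\ls N^{-(q-1)/2}.
\]
Put $k=N$ if $u<2$, and $k=N^q$ if $u\ge2$. Let $\xi=kN^{-q}$. With independent random signs and independent uniformly distributed points $x_i$, put $Q=\sum_{i=1}^k\pm\Phi(\circ\cdot x_i)$. Then $\EE\|Q\|_2^2\sim\xi$. Since $k\ge N$,
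\[
\EE\|N^sG_r*Q\|_4^4\le k\|K\|_4^4+3k^2\|K\|_2^4\ls kN^{1-2q}+\xi^2\ls\xi^2 .
\]
If $k=N^q$, the same computation gives $\EE\|Q\|_4^4\ls1$.

Put $X=\|Q\|_2^2/\xi$ and $Y=\|N^sG_r*Q\|_4^4/\xi^2$, adding $\|Q\|_4^4$ to $Y$ if $k=N^q$. Then $\EE X\gs1$ and $\EE Y\ls1$, so some realization has $X\ge c(1+Y)$. Since $\|Q\|_2\sim\|N^sG_r*Q\|_2$, we always have $X^2\ls Y$. Hence this realization has $X\sim1$ and $Y\ls1$. Fix it; it does not depend on $\GG$. Now \eqref{eq:cert} with $g=G_r*Q$ gives
\[
\|Q-\varphi\|_2\ls C_0^{-1/4}\|Q\|_2,
\]
with a constant independent of $C_0$.

If $u<2$, take $f=Q$. By \eqref{eq:dual}, $\|f-\GG\|_2\gs\xi^{1/2}$ for $C_0$ large. From $\|Q\|_1\ls\xi$ and $\|Q\|_2^2\sim\xi$ we get $\|f\|_{W_{u;\gamma}}\ls N^\gamma\xi^{1/u}$. The quotient of these two bounds is $N^{-\gamma}\xi^{1/2-1/u}=N^{-\gamma_{[u]}}$.

If $u\ge2$, then $\|Q\|_2\sim\|Q\|_4\sim1$, and so $\|Q\|_1\gs1$ by H\"older's inequality. Take $f=\sigma_{2N}(\operatorname{sgn}Q)$. This function has good parity, $\|f\|_\infty\ls1$, and $\langle f,Q\rangle=\|Q\|_1\gs1$. By \eqref{eq:dual}, $\|f-\GG\|_2\gs1$ for $C_0$ large, while $\|f\|_{W_{u;\gamma}}\ls N^\gamma$.
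\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
(a) We use the standard lifting, as in \cite{Mh,YZ}. Extend $f$ to a function in $B^\gamma_{u,\infty}(\RR^q)$ with comparable norm and support in $2\BB^q$. For $z=(z',z_{q+1})\in\Sp^q$ with $z_{q+1}>0$, put $\tilde f(z)=z_{q+1}^rf(z'/z_{q+1})$. This vanishes near the equator, and we extend it to $\Sp^q$ with good parity.

The space $W_{u;\gamma}(\Sp^q)$ is the Besov space $B^\gamma_{u,\infty}(\Sp^q)$, which can be defined by charts. So $\|\tilde f\|_{W_{u;\gamma}}\ls1$. Apply Theorem~\ref{th:relu}, put $z=(x,1)/\sqrt{1+|x|^2}$, and divide by $z_{q+1}^r$, which is bounded below for $x\in\BB^q$. Each neuron $G_r(z\cdot y)$ becomes $G_r((x,1)\cdot y)$.

(b) Let $\mathcal O_n$ be the space of polynomials of degree $n$ which are orthogonal in $L^2(\BB^q)$ to all polynomials of lower degree. It is spanned by the functions $P_k^{(0,n-2k+q/2-1)}(2|x|^2-1)Y(x)$, where $Y$ is a homogeneous harmonic polynomial of degree $n-2k$. It follows that restriction maps $\mathcal O_n$ onto the polynomials on $\Sp^{q-1}$ of degree at most $n$ with the parity of $n$, and that
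\[
\|\varphi\|_{L^2(\BB^q)}^2=(2n+q)^{-1}\int_{\Sp^{q-1}}\varphi^2\,d\omega,\qquad\varphi\in\mathcal O_n .
\]
Let $R_n^\lambda$ be the Gegenbauer polynomial normalized by $R_n^\lambda(1)=1$. The Funk--Hecke formula for the ball \cite{Pe,Xu} states that, for $\varphi\in\mathcal O_n$ and $|\omega|=1$,
\[
\int_{\BB^q}\varphi(x)h(\omega\cdot x)\,dx=c_q\,\varphi(\omega)\int_{-1}^1h(z)R_n^{q/2}(z)(1-z^2)^{(q-1)/2}\,dz .
\]
By Rodrigues' formula,
\[
(2\lambda+1)\int_t^1R_n^\lambda(z)(1-z^2)^{\lambda-1/2}dz=(1-t^2)^{\lambda+1/2}R_{n-1}^{\lambda+1}(t).
\]
Let $\mathfrak p_m$ be the orthonormal polynomials for the weight $(1-t^2)^s$, so that $\mathfrak p_m(1)\sim m^{s+1/2}$. Applying the last formula $r+1$ times, we obtain, for $\varphi\in\mathcal O_{m+r+1}$ and $|t|\le1$,
\begin{equation}\label{eq:radon}
\int_{\BB^q}\varphi(x)G_r(\omega\cdot x-t)\,dx=c\,(1-t^2)^s\,\varphi(\omega)\,\mathfrak p_m(t)/\mathfrak p_m(1).
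\end{equation}
Up to a positive factor, every other neuron agrees on $\BB^q$ with a polynomial of degree at most $r$, and so is orthogonal to $\varphi$.

Now let $N$ be the least integer with $N^q\ge C_0M$ and $N+r+1$ even. Consider the functions
\[
F(\omega,t)=\sum_{|m-N|\le N/2,\ m-N\text{ even}}Y_m(\omega)\mathfrak p_m(t),
\]
where the $Y_m$ are even polynomials on $\Sp^{q-1}$ of degree at most $N/2$. Let $\varphi_F$ be the sum of the elements of $\mathcal O_{m+r+1}$ with boundary values $\mathfrak p_m(1)Y_m$. By \eqref{eq:radon} and orthogonality,
\[
\langle\varphi_F,G_r(\omega\cdot\circ-t)\rangle=c(1-t^2)^sF(\omega,t),\qquad\|\varphi_F\|_2^2\sim N^{2s}\iint F^2(1-t^2)^s\,d\omega\,dt .
\]
Put $Q=\varphi_{\mathfrak p_N}$.

Let $\GG$ be an $M$-term network, and let $(\omega_i,t_i)$, with $|\omega_i|=1$ and $|t_i|\le1$, be the normalized parameters of its neurons of the type in \eqref{eq:radon}. Apply Lemma~\ref{le:sos} on $\Sp^{q-1}\times\Sp^1$ to the points $(\omega_i,(t_i,\pm\sqrt{1-t_i^2}))$. For $V$ take the tensor product of the spaces of even polynomials of degree at most $N/4$; its dimension is $\sim N^q$.

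Average the resulting function over the sign of the last coordinate. We get $\psi(\omega,t)\in[0,1]$, which is even and of degree at most $N/2$ in each of $\omega$ and $t$, vanishes at all $(\omega_i,t_i)$, and satisfies
\[
\iint(1-\psi)(1-t^2)^{-1/2}\,d\omega\,dt\ls1/C_0 .
\]
The product $F=\psi\,\mathfrak p_N$ has the form considered above, and $\varphi=\varphi_F$ is orthogonal to $\GG$. Since $\mathfrak p_N(t)^2(1-t^2)^s\ls(1-t^2)^{-1/2}$ by \cite[Theorem~7.32.2]{Sz}, we have $\|Q-\varphi\|_2\ls C_0^{-1/2}\|Q\|_2$.

It remains to choose $f$. The function $Q_1=Q/\|Q\|_2$ is a multiple of $P_{(N+r+1)/2}^{(0,q/2-1)}(2|x|^2-1)$. Fix a smooth radial function $\zeta\ge0$, not identically zero, supported in $1/4\le|x|\le3/4$. By Darboux's formula \cite[Theorem~8.21.8]{Sz}, for large $N$ we have $|Q_1|\ls1$ on $1/8\le|x|\le7/8$, and $\int\zeta Q_1^2\gs1$.

Put $f=\zeta Q_1$. Bernstein's inequality in the radial variable gives $\|f\|_{C^k}\le c_kN^k$. For $C_0$ large, \eqref{eq:dual} holds, and therefore $\|f-\GG\|_2\gs\|f\|_2\gs1$.
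\end{proof}

\section{Conclusions}\label{sec:concl}
In \cite{Mh}, the H\"older continuity of the kernel in the input variable serves to pass from pointwise to uniform estimates. We have shown that it also improves the power of $M$, and have determined by how much. For ReLU$^r$ networks on the sphere, the same thinning lemma leads to the exact order of approximation in a range which includes all compact embeddings $W_{u;\gamma}\subset C(\Sp^q)$, except at $\gamma_{[u]}=s$.

The following questions are not settled here.
\begin{itemize}
\item Whether the remaining logarithms are necessary, and whether Theorem~\ref{th:main} is optimal for several operators of different exponents at once.
\item The exact order for ReLU$^r$ networks when $p<2$, or when $p<\infty$ and $\gamma\le q\vartheta(u,p)$.
\item The exact order on the ball when $u<2$, when $\gamma>s$, or when $r$ is not an integer.
\end{itemize}
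Our results are existence theorems. They do not provide networks computed from samples of the target.

\section*{List of symbols}
\begin{tabular}{ll}
$\sigma_N,\ \tau_j,\ W_{p;\gamma}$&filtered sums, dyadic blocks and Sobolev classes, Section~\ref{sec:ds}\\
$b$&growth exponent of the representing measures, \eqref{eq:b}\\
$A,\ B,\ \kappa,\ \gamma_1,\ \gamma_2$&exponents in Theorem~\ref{th:main}\\
$G_r,\ s,\ \gamma_{[u]},\ \vartheta$&activation function and exponents, Section~\ref{sec:relu}\\
$\mathcal B_j,\ \pi_j,\ \D,\ [\,\cdot\,]_{v,j}$&spaces, operators and error norms, Section~\ref{sec:pup}
\end{tabular}

\end{document}
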